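# Landing with an Imperfect Score: Sharp Rates for Riemannian Optimization under $L^2$ Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model trained on data from a manifold can serve as the constraint of an optimization problem. Existing guarantees require a score that is exact or uniformly accurate, whereas training controls only a mean squared error. We determine what this weaker information permits. Let the manifold have dimension $k\ge2$ and smoothness $\beta\ge2$, and let the network have excess denoising loss $\eta^2$ at noise level $\sigma$. The smallest Riemannian gradient norm that can be guaranteed is of order $h^{\beta-1}$, where

$$h=\max\Big\{(\eta\sigma)^{\frac{2}{k+2\beta}},\ \big(\eta^2\sigma^{-1/\beta}\big)^{\frac1{k-1}}\Big\},$$

whenever $h$ is small and at least $\sigma$. In particular, the error can be made to vanish as $\sigma\to0$ if and only if the $L^2$ score error is $o(\sigma^{-1+1/(2\beta)})$. The rate is attained by a trust-region method that starts from one data point, uses no Jacobians, and assumes no regularity of the network. For $\beta\ge3$ it finds approximate second-order critical points. Its number of network evaluations is polynomial in $k$ and $1/h$, up to logarithms, and independent of the ambient dimension. The lower bound holds for algorithms that know the entire network at every noise level.

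## 1 Introduction

Consider the problem

$$\min_{x\in\mathcal M}f(x),\tag{1}$$

where $\mathcal M\subset\mathbb R^d$ is the unknown support of a data distribution $\mu$. Kharitenko et al. (2025) proposed to solve (1) with a pretrained score network $s\approx\nabla\log p_\sigma$, where $p_\sigma=\mu*\mathcal N(0,\sigma^2I)$. They showed that the exact denoiser and its Jacobian approximate the projections onto $\mathcal M$ and onto its tangent spaces. From this they derived the denoising landing flow (DLF) and denoising Riemannian gradient descent (DRGD).

Their guarantees assume that the learned denoiser and its Jacobian are accurate at every point of a tube around $\mathcal M$. They left two problems open: to treat an $L^2$ error, and to develop Newton or trust-region methods.

The first problem is the gap between this theory and trained networks. A sampler visits typical points, so average accuracy is enough for it. An optimizer seeks atypical points, and its later queries depend on the errors in earlier answers. Moreover, the loss sees only inputs that look like noisy data. A network can therefore contain a spurious sheet that branches off $\mathcal M$, and pay for it only along the seam where the two sheets are within $\sigma$ of each other.

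We show that optimization remains possible, and that the cost of this seam is exactly what limits it at small noise. The answer is governed by one function,

$$\Lambda(h,\sigma)=\min\big\{h^{k-1}\sigma^{1/\beta},\ h^{k+2\beta}\sigma^{-2}\big\}.\tag{2}$$

If the loss is below a constant times $\Lambda(h,\sigma)$ at *one* sufficiently small noise level, then (1) can be solved at resolution $h$. If a larger constant times $\Lambda(h,\sigma)$ is allowed, then it cannot, even with access to *all* noise levels.

### 1.1 Our contributions

- **An algorithm for $L^2$-accurate scores.** DLF and DRGD can be sent to any prescribed point by an arbitrarily small loss (Proposition 2). We give a denoising trust-region method (DTR) with feasibility, gradient and Hessian errors $O(h^\beta)$, $O(h^{\beta-1})$ and $O(h^{\beta-2})$ (Theorem 3).
- **A matching lower bound.** We construct two manifolds with different critical points and one network that has small loss for both (Theorem 4).
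- **Optimal rates for training losses.** The two theorems give the rate at a fixed noise level, the threshold for consistency, and the rate for losses integrated over noise levels (Corollary 5).

### 1.2 Related Work

**Optimization with denoisers.** The closest work is Kharitenko et al. (2025). Zhang et al. (2026) remove the Jacobian and analyze a guided diffusion with the exact denoiser. For the related task of reward alignment, Moitra et al. (2026) assume exact scores and describe the effect of score errors as largely open. Shustin et al. (2022) and Hauptmann et al. (2026) optimize over manifolds given by point clouds.

**Geometry from inexact scores.** Mean squared accuracy suffices for sampling (Lee et al., 2022; Chen et al., 2023). Li et al. (2025) show that a *uniform* score error $o(\sigma^{-2})$ suffices for concentration on $\mathcal M$. Alieva et al. (2026) recover the support under a bound on the relative score error. Shen et al. (2026) recover the projection from coarse scores in a structured class, with control of the loss in every local neighborhood. Here the network is an arbitrary measurable map and only its average error is known.

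**Techniques.** Local polynomial charts and bump perturbations are standard in manifold estimation (Aamari and Levrard, 2019). Derivatives of the denoiser are known to give posterior cumulants (Dytso et al., 2023), and Stanczuk et al. (2024) estimate tangent geometry from scores at noisy copies of a point. We also borrow numerical continuation (Allgower and Georg, 1990), self-correction by random queries (Blum et al., 1993), repeated majority voting (von Neumann, 1956), and the median trick (Nemirovski and Yudin, 1983).

## 2 Preliminaries

### 2.1 Manifolds and objectives

Fix integers $d>k\ge1$ and $\beta\ge2$, and a number $B\ge2$. We write $\mathbb B(x,r)$ for a closed ball and $\Pi_T$ for the orthogonal projection onto $T$. The class $\mathcal P(k,\beta,B)$ consists of the distributions $\mu$ with the following properties.

- **(A1)** The support $\mathcal M$ is a compact $k$-dimensional submanifold without boundary, of diameter at most $B$. For each $p\in\mathcal M$ there is a $C^{\beta-1,1}$ map $\varphi_p:T_p\mathcal M\cap\mathbb B(0,1/B)\to N_p\mathcal M$ with $\varphi_p(0)=0$, $D\varphi_p(0)=0$, and $\|D^j\varphi_p\|\le B$ for $2\le j\le\beta$ (almost everywhere if $j=\beta$). The graph $\{p+z+\varphi_p(z)\}$ lies in $\mathcal M$ and contains $\mathcal M\cap\mathbb B(p,1/B)$.
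- **(A2)** The density $\varrho=d\mu/d\mathrm{Vol}$ satisfies $B^{-k}\le\varrho\le B^k$, and $\log\varrho$ is $B$-Lipschitz.

Every positive $C^1$ density on a compact $C^\beta$ manifold qualifies for some $B$. By Federer (1959, Theorem 4.18), (A1) implies that the nearest-point projection $\pi$ is defined at distances below $1/(2B)$. The objective is a known $f\in C^3(\mathbb R^d)$ with $\|D^jf\|\le B$ for $j=1,2,3$.

A constant is *admissible* if it is at most $(2kB)^{C}$ with $C$ depending only on $\beta$. The letter $K$ denotes admissible constants that may change between occurrences.

### 2.2 The score and its loss

Let $\nu_y$ be the law of $X\sim\mu$ given $X+\sigma Z=y$, where $Z\sim\mathcal N(0,I_d)$. By Tweedie's formula its mean is $\pi_\sigma(y)=y+\sigma^2\nabla\log p_\sigma(y)$. For a Borel map $s$, put $v(y)=y+\sigma^2s(y)$ and

$$\mathcal L_\sigma(s;\mu)=\sigma^2\,\mathbb E_{p_\sigma}|s-\nabla\log p_\sigma|^2=\sigma^{-2}\,\mathbb E_{p_\sigma}|v-\pi_\sigma|^2 .$$

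This is the excess of the usual noise-prediction loss over its minimum.

### 2.3 Charts, stencils and medians

A *frame* $F=(o,T)$ is a point and a $k$-dimensional subspace. We identify $T$ with $\mathbb R^k$ through an orthonormal basis. The frame is *valid* if some $p\in\mathcal M$ has $|o-p|\le1/(1000B)$ and $\|\Pi_T-\Pi_{T_p\mathcal M}\|\le1/10$.

**Lemma 1.** *A valid frame has a $2$-Lipschitz chart $\Psi_F:\mathbb R^k\cap\mathbb B(0,\frac1{20B})\to\mathcal M$ with $\Pi_T(\Psi_F(u)-o)=u$ and $\|D^j\Psi_F\|\le K$ for $1\le j\le\beta$. Its image contains $\mathcal M\cap\mathbb B(o,\frac1{20B})$, and $|\Psi_F(0)-o|\le\frac3{1000B}$.*

From now on "polynomial" means degree less than $\beta$. Let $I=\{\alpha\in\mathbb N^k:|\alpha|<\beta\}$, $S=|I|\le(k+1)^{\beta-1}$, and $t_\alpha=\alpha/\beta$. Let $\mathcal Q=[-k^{-1/2},k^{-1/2}]^k$. Both $\mathcal Q$ and the points $t_\alpha$ lie in the unit ball. For vector-valued $Q$ put

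$$\|Q\|_{u,r}=\sum_{\alpha\in I}\frac{r^{|\alpha|}}{\alpha!}\,|\partial^\alpha Q(u)| .$$

Polynomial interpolation on a translate of the stencil $\{rt_\alpha\}$ is uniquely solvable. For polynomials $Q$, $|\zeta|\le1$ and $|u'-u|\le10r$,

$$\|Q\|_{u,r}\le K\max_{\alpha\in I}|Q(u+r(\zeta+t_\alpha))|,\qquad\|Q\|_{u',r}\le K\|Q\|_{u,r}.\tag{3}$$

The *median* of a list in a normed space is a member that minimizes the radius of a ball, centered at that member, containing more than half of the list. If more than half of the list is within $\lambda$ of a point, the median is within $3\lambda$ of it. Appendix A proves these facts.

## 3 Score error and attainable accuracy

We first record that the existing algorithms admit no bound in terms of the loss. With landing gain $\lambda>0$, they are

$$\text{DLF: }\ \dot x=-v'(x)\nabla f(v(x))+\lambda(v(x)-x),\qquad\text{DRGD: }\ x_{j+1}=v\big(x_j-\gamma_jv'(x_j)\nabla f(x_j)\big).$$

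**Proposition 2.** *Let $d\ge k+2$. For every $\mu\in\mathcal P(k,\beta,B)$, $\sigma,\eta>0$ and $z\in\mathbb R^d$, there is a smooth $s$ with $\mathcal L_\sigma(s;\mu)\le\eta^2$ for which DLF and DRGD converge to $z$ from every point of $\mathcal M$.*

The algorithm of Section 5 does admit such a bound.

**Theorem 3 (Main).** *There is an admissible $K_*$ with the following property. Let $\mu\in\mathcal P(k,\beta,B)$, $\delta\in(0,\frac12)$, and*

$$K_*\sigma\le h\le1/K_*,\qquad\mathcal L_\sigma(s;\mu)\le K_*^{-k}\Lambda(h,\sigma).$$

*Let the starting point $x_0$ have a law bounded by $N\mu$. Then DTR evaluates $s$ at most*

$$K_*\,h^{-\beta}\big(1+h\sigma^{-1/\beta}\big)\log^3\frac1{\sigma\delta}$$

*times. With probability at least $1-\delta-Nh^k\log(1/h)$, its output $\hat x$ and $\hat p=\pi(\hat x)$ satisfy*

$$|\hat x-\hat p|\le K_*h^\beta,\qquad|\operatorname{grad}_{\mathcal M}f(\hat p)|\le K_*h^{\beta-1},\qquad f(\hat p)\le f(x_0)+K_*h^\beta .$$

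*If $\beta\ge3$, then also $\operatorname{Hess}_{\mathcal M}f(\hat p)\succeq-K_*h^{\beta-2}I$.*

The condition on $x_0$ covers one held-out sample, and also the best of $N$ held-out samples. The hypothesis on the loss forces $\sigma^{-1/\beta}$ to enter the cost only when one runs the method at $\sigma<h^\beta$.

**Theorem 4 (Lower bound).** *There are $B_0,C,c>0$, depending only on $k$ and $\beta$, with the following property. For every $d>k$ and $h\le c$ there are $\mu_0,\mu_1\in\mathcal P(k,\beta,B_0)$, a linear objective $f$, and smooth fields $s(\cdot,\sigma)$ such that $\mathrm{TV}(\mu_0,\mu_1)\le Ch^k$ and*

$$\mathcal L_\sigma(s(\cdot,\sigma);\mu_i)\le C\Lambda(h,\sigma)\qquad\text{for all }\sigma>0\text{ and }i=0,1 .$$

*For each of the following conditions, no point $x$ satisfies it for both $i=0$ and $i=1$:*

- *(a) $\operatorname{dist}(x,\mathcal M_i)\le c$ and $|\operatorname{grad}_{\mathcal M_i}f(\pi_i(x))|\le ch^{\beta-1}$;*
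- *(b) $\operatorname{dist}(x,\mathcal M_i)\le ch^\beta$ and $|\operatorname{grad}_{\mathcal M_i}f(\pi_i(x))|\le ch$.*

*Hence any algorithm given $f$, all of $s$, and $N$ samples fails (a) with probability at least $(1-CNh^k)/2$ under one of the two distributions. The same holds for (b).*

Part (a) shows that the gradient bound in Theorem 3 is sharp. Part (b) shows that feasibility is sharp as well when $\beta\ge3$, and that the two bounds cannot be improved together when $\beta=2$.

Fix $B\ge B_0$ and a constraint on the loss. Call $g$ *attainable* if some algorithm, given one sample, outputs with probability at least $3/4$ a point within $c$ of $\mathcal M$ whose projection has gradient norm at most $g$. This must hold for all distributions, objectives and networks meeting the constraints. Let $g^*$ be the infimum of the attainable values.

**Corollary 5.** *Up to constants depending on $k,\beta,B$ and, in (iii), on $a$, the following hold.*

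*(i) Let $k\ge2$ and constrain $\mathcal L_\sigma\le\eta^2$ at one noise level. Put*

$$h_*=\max\Big\{(\eta\sigma)^{\frac2{k+2\beta}},\ (\eta^2\sigma^{-1/\beta})^{\frac1{k-1}}\Big\}.$$

*If $h_*$ is small and $h_*\ge\sigma$, then $g^*\asymp h_*^{\beta-1}$. If $\sigma$ is small and $h_*\le\sigma$, then $g^*\lesssim\sigma^{\beta-1}$.*

*(ii) Let $k\ge2$ and constrain $\|s-\nabla\log p_\sigma\|_{L^2(p_\sigma)}\le e(\sigma)$ at one noise level. Then $g^*\to0$ as $\sigma\to0$ if and only if $e(\sigma)=o(\sigma^{-1+1/(2\beta)})$.*

*(iii) Let $k\ge1$ and $-1/\beta<a<2$, and constrain $\int_0^1\mathcal L_\sigma\,\sigma^{a-1}d\sigma\le\Delta$. For small $\Delta$,*

$$g^*\asymp\Delta^{\frac{\beta-1}{k+a\beta}} .$$

*This rate is attained with $\tilde O\big((g^*)^{-\beta/(\beta-1)}\big)$ evaluations.*

In (iii), $a=1$ is the training loss of Kharitenko et al. (2025), and $a=0$ is the likelihood weighting. The exponent $\beta/(\beta-1)$ is that of Euclidean methods of order $\beta-1$ (Birgin et al., 2017).

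**Remark 6.** At a fixed loss $\eta^2$, the best noise level in (i) is $\sigma\asymp\eta^{2\beta/k}$. Decreasing $\sigma$ further makes the problem harder. With an exact score on a $C^3$ manifold, Theorem 3 gives gradient norm $O(\sigma^2)$ and feasibility $O(\sigma^3)$. Theorem 3 of Kharitenko et al. (2025) gives $\tilde O(\sigma)$ for both, although it allows any starting point in the tube and a less smooth objective.

## 4 Score as a local chart

The loss controls the network only at noisy copies of points within about $\sigma$ of $\mathcal M$. We therefore maintain a polynomial that is this close to $\mathcal M$ on a small ball, and use it to place new queries. Set

$$r_0=K_1\sigma,\qquad\ell=\min\{h,\sigma^{1/\beta}\}/K_2,\qquad\epsilon=\ell^\beta,\qquad n=\Big\lceil K_4\log\frac1{\sigma\delta}\Big\rceil .$$

The admissible constants $K_i$, and $H$ below, are fixed in the appendices. The hypotheses of Theorem 3 ensure $\sigma\le r_0\le\ell$.

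The denoiser returns a posterior mean, which need not lie on $\mathcal M$. We correct for this by estimating posterior moments from nearby queries.

**Refit$(F,u,r,P)$.** Draw $\zeta$ uniformly from $\mathcal Q$ and put $w_\alpha=u+r(\zeta+t_\alpha)$. Run the following trial $n$ times, and return the median of the results in $\|\cdot\|_{u,r}$.

1. For each $\alpha\in I$, put $y_\alpha=P(w_\alpha)+\sigma Z_\alpha$ with fresh Gaussian noise.
2. Interpolate the values $\Pi_T\big(v(y_\alpha+\sigma^2t_\gamma)-o\big)-w_\alpha$ at the nodes $t_\gamma$, $\gamma\in I$.
3. Treat the interpolant as the gradient of a cumulant generating function. Read off the cumulants of orders $1,\dots,\beta-1$ from its derivatives at zero, using any available component for a mixed cumulant. Convert them to moments $m_{\alpha,\gamma}$, with $m_{\alpha,0}=1$, and clip each moment to $[-H\sigma^{|\gamma|},H\sigma^{|\gamma|}]$.
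4. Find the polynomial $P':\mathbb R^k\to\mathbb R^d$ that solves

$$A_\alpha(P'):=\sum_{\gamma\in I}\frac{m_{\alpha,\gamma}}{\gamma!}\,\partial^\gamma P'(w_\alpha)=v(y_\alpha),\qquad\alpha\in I .$$

To describe where Refit can fail, put $\theta_0=(64S^2)^{-2}$ and

$$\mathcal E=\big\{x\in\mathcal M:\ \mathbb P\big(|v-\pi_\sigma|(x+\sigma Z)>\epsilon\big)>\theta_0\big\},\qquad g_r(x)=r^{-k}\,\mathrm{Vol}\big(\mathcal E\cap\mathbb B(x,6r)\big).$$

**Lemma 7.** *There is an admissible $K_0$, independent of $K_2$, with the following property. Let $F$ be valid, $|u|\le10h$, $r_0\le r\le\ell$, and $|P-\Psi_F|\le\sigma$ on $\mathbb B(u,2r)$. Let $x\in\mathcal M$ be within $2r$ of $\Psi_F(u)$. Then Refit uses $nS^2$ evaluations, and its output satisfies*

$$\|P'-\Psi_F\|_{u,r}\le K_0\epsilon$$

*except with probability $K^kg_r(x)+e^{-n/8}$.*

The output is much more accurate than the input has to be. It can therefore serve as the input on a neighboring ball, and errors do not accumulate.

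## 5 Denoising trust-region method

A single chain of refits can enter $\mathcal E$ and follow a spurious sheet. To prevent this we run many chains along random segments and let them vote.

A *walker* is a pair $(u,P)$ in a frame $F$. It is *correct* if $\|P-\Psi_F\|_{u,\ell}\le3K_0\epsilon$. Put $J=\lceil7h/\ell\rceil$. We use three operations.

- **Transport** of a walker to $u'$: apply Refit with radius $\ell$ successively at the $J+1$ equally spaced points from $u$ to $u'$.
- **Relay** of $n$ walkers: draw $n$ new positions independently and uniformly from $h\mathcal Q$. Transport every old walker to every new position. At each new position $u'$, keep the median in $\|\cdot\|_{u',\ell}$ of the $n$ polynomials received.
- **Conversion** to a frame $(o',T')$: put $\hat G=\Pi_{T'}(P-o')$. Replace $(u,P)$ by $\hat G(u)$ and the Taylor polynomial of $P\circ\hat G^{-1}$ at that point.

An operation that is undefined returns an arbitrary value.

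**Initialization.** Compute the span of $k$ independent vectors $v(x_0+\sigma Z_i)-x_0$. Repeat this $n$ times, and let $T$ be the median in the operator norm of the projections. Put $F=(x_0,T)$ and $P(w)=x_0+w$. Apply Refit at $0$ with radii $r_0,2r_0,4r_0,\dots$, ending with $\ell$. Transport the result to $n$ independent uniform points of $h\mathcal Q$.

**One round.** Let the walkers be at $U_1,\dots,U_n$.

1. *Survey.* Transport walker $i$ to each point $U_i+ht_\alpha$, and interpolate the values obtained at these points. Let $\hat\Psi$ be the median of the $n$ interpolants in $\|\cdot\|_{0,h}$.
2. *Step.* Put $q(u)=f(\hat\Psi(u))+20BK_5h^{\beta-2}|u|^2$. Find $|u|\le h$ with $q(u)\le q(0)$ such that either $|u|\ge h/2$, or
$$|\nabla q(u)|\le h^{\beta-1}\quad\text{and}\quad\nabla^2q(u)\succeq-h^{\beta-2}I .$$
If $|u|<h/2$, output $\hat x=\hat\Psi(u)$. Otherwise put $F'=(\hat\Psi(u),\operatorname{range}D\hat\Psi(u))$.
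3. *Move.* Relay in $F$, convert all walkers to $F'$, and relay in $F'$. Then replace $F$ by $F'$.

The algorithm stops after at most $\lceil Bh^{-\beta}\rceil+1$ rounds.

Step 2 uses no network evaluations. A minimizer of $q$ on the ball qualifies. So does the point reached by gradient and negative-curvature steps of length at most $h/2$, started at $0$ and stopped as soon as one of the two alternatives holds. The first relay in Step 3 makes the walkers' positions independent of $F'$.

## 6 Conclusion and Future Work

The function $\Lambda$ describes, up to constants, how much loss can be tolerated when optimizing at a resolution above the noise level. The exponent $1/k$ in the accuracy is unavoidable, but the number of evaluations need not be exponential in $k$.

We do not determine the optimal accuracy below the noise level, and we do not claim that the evaluation count is optimal. The algorithm needs $k$, $\beta$, $B$ and a bound on the excess loss. Its constants are not tuned, and we report no experiments.

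## A More on charts and interpolation

Throughout Appendices A–D, $K_*$ is chosen last. We may therefore use $Kh\le1$ and $K\sigma\le h$ for any earlier admissible constant $K$.

**Proof of Lemma 1.** On the ball $|z|\le1/(10B)$ in $T_p\mathcal M$, put $G(z)=\Pi_T(p+z+\varphi_p(z)-o)$. Its linear part has singular values at least $0.9$, and the remainder is $0.1$-Lipschitz. Thus $|G(z)-G(z')|\ge0.8|z-z'|$. By the contraction principle, its image contains $\mathbb B(G(0),0.08/B)$, which contains $\mathbb B(0,\frac1{20B})$.

Set $\Psi_F=(p+\mathrm{id}+\varphi_p)\circ G^{-1}$. This map is $2$-Lipschitz, and the chain rule bounds its higher derivatives. A point of $\mathcal M\cap\mathbb B(o,\frac1{20B})$ is within $1/(10B)$ of $p$, so it lies in the image by (A1). Finally $|\Psi_F(0)-p|\le2|o-p|$, which gives the last claim. ∎

**Volumes.** Since $\Pi_TD\Psi_F=I$, the chart does not decrease lengths or volumes. In particular, if $W$ has Lebesgue density at most $b$, then $\Psi_F(W)$ has density at most $b$ with respect to $\mathrm{Vol}$.

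The graphs in (A1) have slope at most $1$, and $\mathrm{Vol}(\mathcal M)\le B^k$. Hence, for $p\in\mathcal M$,

$$\mu(\mathbb B(p,r))\le(Kr)^k\quad(r>0),\qquad\mu(\mathbb B(p,r))\ge(r/K)^k\quad(r\le1/B),\tag{4}$$

and the same bounds hold for $\mathrm{Vol}$. By Fubini's theorem,

$$\int_{\mathcal M}g_r\,d\mathrm{Vol}\le K^k\,\mathrm{Vol}(\mathcal E).\tag{5}$$

**Interpolation.** Newton's formula reads $Q(t)=\sum_{\alpha\in I}\binom{\beta t}{\alpha}\Delta^\alpha Q(0)$, with forward differences of step $1/\beta$. Each difference involves at most $2^\beta$ stencil values, and each basis polynomial involves fewer than $\beta$ variables. This gives unique solvability and the first bound in (3) when $\zeta=0$. The binomial theorem gives the second bound, and then the first for all $\zeta$.

**Medians.** A member within $\lambda$ of the target has a majority ball of radius $2\lambda$. So the median has one too, and that ball contains a member within $\lambda$ of the target.

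## B Posterior estimates

**Lemma 8.** *There is an absolute constant $C$ with the following property. Let $\theta\in(0,\frac12)$, $R\ge(2kB/\theta)^C$, $\sigma\le R^{-4}$ and $x\in\mathcal M$. With probability at least $1-\theta$, the point $y=x+\sigma Z$ satisfies both*

$$\int_{|x'-x|>R\sigma}e^{2|x'-x|/\sigma}\,\nu_y(dx')\le\theta\tag{6}$$

*and*

$$|\pi_\sigma(y)-x-\sigma\Pi_{T_x\mathcal M}Z|\le\theta\sigma .\tag{7}$$

*Proof.* Put $b=(x'-x)/\sigma$ and $L(b)=e^{\langle b,Z\rangle-|b|^2/2}$, so that $\nu_y\propto L\mu$.

*The far part.* Partition $\mathcal M$ into the Voronoi cells of a maximal $\sigma$-separated set. By (4), each cell has mass at most $(K\sigma)^k$. For $j\ge1$, at most $(Kj)^k$ cells have their center at a distance in $[j\sigma,(j+1)\sigma)$ from $x$.

For such a cell $V$, let $a$ be the point of least norm in the closed convex hull of its $b$-values. Then $|a|\ge j-1$, and $\langle a,b\rangle\ge|a|^2$ on $V$. By Cauchy–Schwarz,

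$$\mathbb E\Big(\int_VL\,d\mu\Big)^{1/2}\le\Big(\int_V\mathbb E\big[Le^{-\langle a,Z\rangle/2}\big]d\mu\Big)^{1/2}\big(\mathbb Ee^{\langle a,Z\rangle/2}\big)^{1/2}\le\mu(V)^{1/2}e^{-|a|^2/8}.$$

Let $A_1=\int_{|b|>R}e^{2|b|}L\,d\mu$ and $A_0=\int L\,d\mu$. Subadditivity of the square root gives

$$\mathbb EA_1^{1/2}\le\sigma^{k/2}\sum_{j\ge R-2}(Kj)^{2k}e^{j+2-(j-1)^2/8}.$$

Jensen's inequality on $\mathbb B(x,\sigma)$ gives $A_0\ge(\sigma/K)^ke^{\langle\bar b,Z\rangle-1/2}$ for a fixed vector $\bar b$ with $|\bar b|\le1$. Hence $\mathbb EA_0^{-1/2}\le2(K/\sigma)^{k/2}$. For $C$ large, Cauchy–Schwarz yields $\mathbb E(A_1/A_0)^{1/4}\le(\theta/8)^{5/4}$.

So $A_1/A_0\le\theta/8$ except with probability $\theta/8$, which proves (6). On this event, conditioning $\nu_y$ on $|b|\le R$ changes the mean of $b$ by at most $2\int_{|b|>R}|b|\,d\nu_y\le\theta/4$.

*The near part.* On $|b|\le R$ write $b=z+\varphi_x(\sigma z)/\sigma$. The second term has norm at most $BR^2\sigma\le\theta/4$. The variable $z$ ranges over a set $\Omega$ with $\mathbb B(0,R/2)\subset\Omega\subset\mathbb B(0,R)$.

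Let $Z_T=\Pi_{T_x\mathcal M}Z$, and let $\phi$ be the standard Gaussian density on $T_x\mathcal M$. The conditional density of $z$ is proportional to $\phi(z-Z_T)w(z)$. Here $w$ is the product of $\varrho(x')/\varrho(x)$, the Jacobian of the graph, and $L(\varphi_x(\sigma z)/\sigma)$.

The function $w$ is independent of $Z_T$. Since $\mathbb E|L(b')-1|\le2|b'|$ for $|b'|\le1$, we have $\mathbb E|w(z)-1|\le KR^2\sigma$. Therefore, with $W\sim\mathcal N(0,2I_k)$,

$$\mathbb E\Big|\int_\Omega(1,z)\,\phi(z-Z_T)w(z)\,dz-(1,Z_T)\Big|\le KR^3\sigma+\mathbb E\big[(1+|W|)\mathbf 1_{|W|>R/2}\big]\le\frac KR .$$

Except with probability $\theta/2$, this error is at most $4K/(R\theta)$ and $|Z_T|\le2\sqrt{k/\theta}$. For $C$ large, the conditional mean of $z$ is then within $\theta/2$ of $Z_T$. Adding the three errors proves (7). ∎

## C Proof of Lemma 7

Fix an admissible $R$ from Lemma 8 with $\theta=\theta_0$, and put $H=eR^\beta+\beta!$. In this appendix $K$ does not depend on $K_1$ or $K_2$. Write $\Psi=\Psi_F$ and $x_\alpha=\Psi(w_\alpha)$.

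**Good trials.** Each $w_\alpha$ has density at most $(K/r)^k$, and $x_\alpha\in\mathbb B(x,6r)$. So, except with probability $K^kg_r(x)$, no $x_\alpha$ belongs to $\mathcal E$. Condition on such a value of $\zeta$.

For a Borel set $A$ and a fixed shift $|a|\le2\sigma$, Cauchy–Schwarz applied to the Gaussian likelihood ratio gives

$$\mathbb P(x_\alpha+a+\sigma Z\in A)\le e^2\,\mathbb P(x_\alpha+\sigma Z\in A)^{1/2}.$$

Every query has this form. Call a trial *good* if $|v-\pi_\sigma|\le\epsilon$ at all $S^2$ queries, and (6) holds for all $S$ pairs $(x_\alpha,y_\alpha)$. A trial fails to be good with probability at most $2S^2e^2\sqrt{\theta_0}<1/4$. By Hoeffding's inequality, more than half of the trials are good except with probability $e^{-n/8}$. It remains to analyze one good trial.

**Moments.** Fix $\alpha$. Let $X'\sim\nu_{y_\alpha}$ and $U=\Pi_T(X'-o)-w_\alpha$, so that $|U|\le|X'-x_\alpha|$. By (6),

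$$\mathbb E\big[|X'-x_\alpha|^je^{|X'-x_\alpha|}\big]\le H\sigma^j,\qquad1\le j\le\beta .\tag{8}$$

For $t\in T$, the posterior $\nu_{y_\alpha+\sigma^2t}$ is the tilt of $\nu_{y_\alpha}$ by $e^{\langle t,U\rangle}$. Thus $\kappa(t)=\log\mathbb Ee^{\langle t,U\rangle}$ satisfies

$$\nabla\kappa(t)=\Pi_T\big(\pi_\sigma(y_\alpha+\sigma^2t)-o\big)-w_\alpha .$$

For $|t|\le1$, Jensen's inequality gives $\mathbb Ee^{\langle t,U\rangle}\ge1/2$. By (8), the tilted moments of order $j\le\beta$ are at most $2H\sigma^j$. The derivatives of $\kappa$ of order $\beta$ are tilted cumulants, so they are at most $K\sigma^\beta\le K\epsilon$.

Consequently $\nabla\kappa$ is within $K\epsilon$ of its Taylor polynomial of degree $\beta-2$ on the unit ball. By (3), the estimated cumulants have error at most $K\epsilon$. Each moment is a fixed polynomial in the cumulants, and by (8) clipping cannot increase its error. Hence

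$$|m_{\alpha,\gamma}-\mathbb EU^\gamma|\le K\epsilon,\qquad\gamma\in I .\tag{9}$$

**Stability.** For any polynomial $Q$, clipping and (3) give $|A_\alpha(Q)-Q(w_\alpha)|\le K(\sigma/r)\|Q\|_{u,r}$. We have $\sigma/r\le1/K_1$. Choose $K_1$ large enough that this term can be absorbed in (3). Then

$$\|Q\|_{u,r}\le K\max_\alpha|A_\alpha(Q)| .\tag{10}$$

In particular, the square system defining $P'$ has a unique solution.

**Consistency.** Let $P^*$ be the Taylor polynomial of $\Psi$ at $u$. We claim that

$$|P^*(w_\alpha+U)-X'|\le K(r+|X'-x_\alpha|)^\beta .$$

If $|X'-o|\le1/(20B)$, then $X'=\Psi(w_\alpha+U)$ and this is Taylor's theorem. Otherwise $|X'-x_\alpha|\ge1/(40B)$, while the left side is at most $K$ because $\mathcal M$ has diameter at most $B$.

Take expectations and use (8), (9) and $\mathbb EX'=\pi_\sigma(y_\alpha)$. This gives $|A_\alpha(P^*)-v(y_\alpha)|\le K\epsilon$. By (10), $\|P'-P^*\|_{u,r}\le K\epsilon$. Taking the median costs a factor $3$ and defines $K_0$. ∎

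## D Proof of Theorem 3

### D.1 Conversion and the choice of constants

Let $F,F'$ be valid frames with $|o'-\Psi_F(w)|\le h$ for some $|w|\le h$. Let $(u,P)$ be a correct walker in $F$ with $|u|\le h$, and put $G=\Pi_{T'}(\Psi_F-o')$. Then $|G(u)|\le5h$. Near this point $\Psi_{F'}=\Psi_F\circ G^{-1}$, and $G^{-1}=\Pi_T(\Psi_{F'}-o)$ is $2$-Lipschitz.

For $1\le j<\beta$, the chain rule expresses $D^j\Psi_{F'}(G(u))$ as a fixed polynomial expression in $DG(u)^{-1}$ and the derivatives $D^i\Psi_F(u)$, $i\le j$. The same expression with $P$ in place of $\Psi_F$ gives the converted derivative. Since $\|D^i(P-\Psi_F)(u)\|\le K\ell^{\beta-i}$, the two differ by at most $K\ell^{\beta-j}$.

The value and the base point are each in error by at most $K\epsilon$. So the converted walker $(\hat u,P')$ satisfies

$$|\hat u-G(u)|\le K\epsilon\le\ell,\qquad\|P'-\Psi_{F'}\|_{\hat u,\ell}\le K\epsilon ,\tag{11}$$

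with $K$ independent of $K_2$.

By (3) and Taylor's theorem, $\|P-\Psi_F\|_{u,r}\le A\epsilon$ with $r\le\ell$ implies $|P-\Psi_F|\le K(A+1)\epsilon$ on $\mathbb B(u,10r)$. We have $\epsilon\le\sigma/K_2^\beta$. Choose $K_2$ so that this bound is at most $\sigma$, both for $A=3K_0$ and for the constant in (11). Then correct walkers, their conversions, and outputs of successful refits all satisfy the input condition of the next refit.

Write $\eta^2=\mathcal L_\sigma(s;\mu)$. Markov's inequality and (A2) give $\mathrm{Vol}(\mathcal E)\le B^k\eta^2\sigma^2/(\theta_0\epsilon^2)$. Checking the cases $\sigma\le h^\beta$ and $\sigma>h^\beta$ shows that

$$\frac h\ell\cdot\frac{\sigma^2}{\epsilon^2}=K_2^{2\beta+1}\frac{h^k}{\Lambda(h,\sigma)} .$$

Also $\Lambda(h,\sigma)\le h^k$. For any prescribed admissible $K_3$, a large enough $K_*$ therefore ensures

$$\eta^2+(J+1)\,\mathrm{Vol}(\mathcal E)\le(h/K_3)^k .\tag{12}$$

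### D.2 Initialization

Let $\theta_2$ be the reciprocal of a large admissible constant. Call $x_0$ *good* if

$$\mathbb P\big(|v-\pi_\sigma|(x_0+\sigma Z)>\theta_2\sigma\big)\le\theta_2 .$$

The other points have $\mu$-measure at most $\eta^2/\theta_2^3$.

Suppose $x_0$ is good. By (7), with probability at least $1-2k\theta_2$, each of the $k$ vectors $(v(x_0+\sigma Z_i)-x_0)/\sigma$ is within $2\theta_2$ of $\Pi_{T_{x_0}\mathcal M}Z_i$. A standard Gaussian $k\times k$ matrix has least singular value at least $1/(10k^{3/2})$ with probability at least $0.9$. Indeed, that value is at least $k^{-1/2}$ times the least distance from a column to the span of the others, and each such distance is distributed as $|\mathcal N(0,1)|$.

So each estimated span has error at most $K\theta_2$ with probability at least $3/4$. The median has error at most $3K\theta_2$ except with probability $e^{-n/8}$. The frame is then valid, $\Psi_F(0)=x_0$, and on $\mathbb B(0,2r_0)$

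$$|x_0+w-\Psi_F(w)|\le K\theta_2r_0+Kr_0^2\le\sigma ,$$

by the choice of $\theta_2$.

By Lemma 7, the refit of radius $r$ at the origin fails with probability at most $K^kg_r(x_0)+e^{-n/8}$. By (5), the $\mu$-average of $g_r(x_0)$ is at most $K^k\mathrm{Vol}(\mathcal E)$.

The subsequent transports use centers $\tau U$, with $\tau\in[0,1]$ and $U$ uniform on $h\mathcal Q$. For $\tau>0$,

$$\mathbb E_U\,g_\ell(\Psi_F(\tau U))\le\Big(\frac K{\tau h}\Big)^k\int_{\mathcal M\cap\mathbb B(x_0,2\tau h)}g_\ell\,d\mathrm{Vol}.$$

The right side does not depend on $T$. By (4) and (5), its $\mu$-average is also at most $K^k\mathrm{Vol}(\mathcal E)$.

Apply a union bound along each chain and Markov's inequality to the fraction of failed walkers. At least $9/10$ of the initial walkers are correct, except with probability

$$NK^k\big[\eta^2+(J+\log(\ell/\sigma))\mathrm{Vol}(\mathcal E)\big]+K\big(J+\log(1/\sigma)\big)e^{-n/8}.$$

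Since $\sigma\ge\ell^\beta$, we have $\log(\ell/\sigma)\le\beta(\log(1/h)+h/\ell)$. Also $J\le1/\sigma$. By (12), for large $K_3$ and $K_4$, the failure probability is at most $Nh^k\log(1/h)+\delta/2$.

### D.3 Voting

Put $\theta_1=1/(1000S)$. To each transport we attach *ideal centers* $\xi_0,\dots,\xi_J$. They are the actual centers, with one exception: after a conversion, we start the segment at $G(u)$ instead of $\hat u$. By (11), for a correct source each ideal center is within $\ell$ of the actual one.

In the frame where the transport takes place, define its *risk* by

$$\mathcal R=\min\Big\{1,\ K^k\sum_{j=0}^Jg_\ell(\Psi_F(\xi_j))\Big\},$$

with $K$ from Lemma 7. The risk depends only on frames and positions, not on the polynomials. Choose $K_4$ so that $(J+1)e^{-n/8}\le\theta_1$. Given the source and the destination, a transport from a correct or converted correct walker then fails with probability at most $\mathcal R+\theta_1$.

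We next bound the mean risk. For the survey and the first relay, condition on the history at the time $F$ was chosen. For the second relay, condition on the history at the time $F'$ was chosen. In each case, all the relevant positions are drawn later and are independent and uniform on $h\mathcal Q$.

Applying $G$ multiplies a density by at most $2^k$. In a convex combination of two independent points, one coefficient is at least $1/2$. So every ideal center has density at most $(2\sqrt k/h)^k$. By (5) and (12), for large $K_3$,

$$\mathbb E\mathcal R\le(J+1)K^kh^{-k}\,\mathrm{Vol}(\mathcal E)\le\theta_1 .$$

**Relays.** We use the following inequality (Hoeffding, 1963, Section 5). For two independent i.i.d. samples of size $n$ and a kernel with values in $[0,1]$, the average over all $n^2$ pairs exceeds its mean by $t$ with probability at most $e^{-2nt^2}$.

Thus the average risk in a relay is at most $2\theta_1$, except with probability $e^{-2n\theta_1^2}$. This event concerns positions only, so its bound involves no conditioning on which walkers are correct.

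Now condition on all positions and on the source polynomials. The transports are independent. Except with a further probability $e^{-2n\theta_1^2}$, at most $4\theta_1n^2$ transports from correct sources fail. Hence at most $16\theta_1n\le n/10$ destinations receive more than $n/4$ such failures.

If at least $9/10$ of the sources are correct, every other destination receives at least $0.65n$ polynomials with error at most $K_0\epsilon$. Its median is then correct. So a relay preserves the property that at least $9/10$ of the walkers are correct.

**Surveys.** For each walker, sum the risks of its $S$ transports and truncate at $1$. These variables are i.i.d. with mean at most $1/1000$. The same two concentration steps show that more than half of the walkers are correct and complete all $S$ transports, except with probability $2e^{-2n\theta_1^2}$.

By (3) and Taylor's theorem, the interpolants of these walkers are within $Kh^\beta$ of $\Psi_F$ in $\|\cdot\|_{0,h}$. So is the median. This defines $K_5\ge1$ such that, on $\mathbb B(0,h)$,

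$$\|D^j(\hat\Psi-\Psi_F)\|\le K_5h^{\beta-j},\qquad0\le j\le\min\{2,\beta-1\}.\tag{13}$$

### D.4 Descent and termination

Suppose that (13) holds and the step has $|u|\ge h/2$. Since $D\Psi_F$ has singular values at least $1$, the frame $F'$ is valid, with $p=\Psi_F(u)$. It satisfies the hypothesis of Appendix D.1, and $|\Psi_{F'}(0)-p|\le2K_5h^\beta$.

The inequality $q(u)\le q(0)$ gives $f(\hat\Psi(u))\le f(\hat\Psi(0))-5BK_5h^\beta$. Since $f$ is $B$-Lipschitz,

$$f(\Psi_{F'}(0))\le f(\Psi_F(0))-BK_5h^\beta .$$

The objective varies by at most $B^2$ on $\mathcal M$. So there are at most $Bh^{-\beta}$ such rounds.

In the last round $|u|<h/2$. Then $|\hat x-\Psi_F(u)|\le K_5h^\beta$, so $\hat p=\Psi_F(\hat u)$ with $|\hat u-u|\le2K_5h^\beta$. The feasibility bound follows. The bound on $f(\hat p)$ follows from $q(u)\le q(0)$ and the descent in the earlier rounds.

The stopping rule and (13) give $|\nabla(f\circ\Psi_F)(\hat u)|\le Kh^{\beta-1}$. For $\beta\ge3$ they also give $\nabla^2(f\circ\Psi_F)(\hat u)\succeq-Kh^{\beta-2}I$. At $\hat u$ we have

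$$\nabla(f\circ\Psi_F)=D\Psi_F^\top\operatorname{grad}_{\mathcal M}f,$$

$$\nabla^2(f\circ\Psi_F)[a,a]=\operatorname{Hess}_{\mathcal M}f\,[D\Psi_Fa,D\Psi_Fa]+\langle\operatorname{grad}_{\mathcal M}f,D^2\Psi_F[a,a]\rangle .$$

Together with $|D\Psi_Fa|\ge|a|$, these prove the gradient and Hessian bounds.

Each round fails with probability at most $6e^{-2n\theta_1^2}$. There are at most $K\sigma^{-\beta}$ rounds, so for large $K_4$ the total is at most $\delta/2$.

A round uses $(2n^2+nS)(J+1)\,nS^2$ evaluations, and the initialization uses at most $K$ times as many. Since $J\le K(1+h\sigma^{-1/\beta})$, the evaluation count follows. ∎

## E Proof of Theorem 4

In this appendix, constants depend only on $k$ and $\beta$. We work in $\mathbb R^{k+1}$ with coordinates $(u,w)\in\mathbb R^k\times\mathbb R$. Any additional coordinates are pure Gaussian noise, and we use their exact score.

### E.1 The two manifolds

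Put $a=h^\beta$ and

$$\psi(z)=(1-|z|^2)_+^\beta\,(2+z_1).$$

This function is $C^{\beta-1,1}$. It satisfies $\nabla\psi(0)=e_1$ and $(1-|z|)_+^\beta\le\psi(z)\le3$.

Let $\mu_0$ be uniform on the unit sphere $\mathcal M_0$. Let $\mu_1$ and $\mathcal M_1$ be their images under

$$(u,w)\mapsto(u,\ w+a\psi(u/h)).$$

This diffeomorphism and its inverse have derivatives up to order $\beta$ bounded uniformly in $h$. Hence both distributions belong to $\mathcal P(k,\beta,B_0)$ for a fixed $B_0$. They agree outside $\{|u|<h\}$, a set of mass at most $Ch^k$.

Near the poles, both manifolds are graphs with slope at most $1$. So a point of either manifold with $|u|<h$ has distance at least

$$a\psi(u/h)/2\ \ge\ (h-|u|)^\beta/2\tag{14}$$

from the other manifold.

Take $f(u,w)=w$. On either manifold, $|\operatorname{grad}f|$ is the length of the $u$-component of the unit normal. On $\mathcal M_0$ it equals $|u|$. On $\mathcal M_1$, for $|u|\le1/2$, the gradient of each graph is within $C|u|$ of $h^{\beta-1}e_1$. Hence $|\operatorname{grad}f|\ge(h^{\beta-1}-C|u|)/2$ there.

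Suppose (a) holds for both manifolds, and put $g=ch^{\beta-1}$. The $u$-component of $x-\pi_i(x)$ has length at most $g$. Since $\pi_0(x)$ has $|u|\le g$, the point $\pi_1(x)$ has $|u|\le3g$. Thus $g\ge(h^{\beta-1}-3Cg)/2$, which is false for small $c$.

Suppose (b) holds for both. Then $\pi_1(x)$ has $|u|\le3ch$ and lies within $2ch^\beta$ of $\mathcal M_0$. For small $c$ this contradicts (14).

### E.2 The network

Let $s(\cdot,\sigma)$ be the exact score of the mixture $\bar\mu=(\mu_0+\mu_1)/2$ at noise level $\sigma$. With $Y=X+\sigma Z$, let $G$, $G_0$ and $G_1$ denote $\mathbb E[Z\mid Y]$ under $\bar\mu$, $\mu_0$ and $\mu_1$. The two losses are $\mathcal L_i=\mathbb E_i|G(Y)-G_i(Y)|^2$.

At each point, $G$ is the average of $G_0$ and $G_1$ weighted by the two noisy densities. It therefore minimizes $\mathcal L_0+\mathcal L_1$ among all fields.

Each $\mu'\in\{\mu_0,\mu_1,\bar\mu\}$ gives mass comparable to $\min\{r,1\}^k$ to balls of radius $r$ centered on its support. By Jensen's inequality,

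$$e^{\mathbb E[|Z|^2\mid Y=y]/4}\le\frac{\int e^{-|y-x|^2/4\sigma^2}d\mu'(x)}{\int e^{-|y-x|^2/2\sigma^2}d\mu'(x)}\le Ce^{(\operatorname{dist}(y,\operatorname{supp}\mu')/\sigma+1)^2/2}.$$

Hence

$$\mathbb E[|Z|^2\mid Y=y]\le C\big(1+\operatorname{dist}(y,\operatorname{supp}\mu')^2/\sigma^2\big).\tag{15}$$

**The case $\sigma\ge h^\beta$.** By minimality, $\mathcal L_0+\mathcal L_1\le\mathbb E_1|G_1-G_0|^2$. Write $X\sim\mu_1$ as $X^0+\sigma b$, where $X^0\sim\mu_0$ is its preimage. Then $|b|\le3a/\sigma\le3$, and $b=0$ outside an event of probability $Ch^k$.

Put $E=e^{-\langle b,Z\rangle-|b|^2/2}$, the ratio of the Gaussian kernels centered at $X^0$ and at $X$. The definition of $G_0$ gives $\mathbb E_1[(Z+b-G_0(Y))E\mid Y]=0$. Therefore

$$G_1(Y)-G_0(Y)=\mathbb E_1\big[(Z-G_0(Y))(1-E)-bE\ \big|\ Y\big].$$

By (15), $|G_0(Y)|\le C(1+|Z|)$. So the integrand has norm at most $C|b|(1+|Z|)^2e^{3|Z|}$. Jensen's inequality and the independence of $b$ and $Z$ give

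$$\mathcal L_0+\mathcal L_1\le Ch^k(a/\sigma)^2=C\Lambda(h,\sigma).$$

**The case $\sigma<h^\beta$.** Split the support of $\bar\mu$ into three disjoint pieces: the common part $\{|u|\ge h\}$, and the parts of $\mathcal M_0$ and $\mathcal M_1$ with $|u|<h$. Let $\Gamma$ be the piece containing $X\sim\bar\mu$, and put $V=Z-G(Y)$.

Given $\Gamma$, the mixture index is independent of $(X,Z)$. Conditional Jensen therefore gives

$$\tfrac12(\mathcal L_0+\mathcal L_1)\le\mathbb E\big|\mathbb E[V\mid Y,\Gamma]\big|^2 .$$

Let $\chi$ be the indicator that the piece nearest to $Y$, with ties broken by a fixed rule, is not $\Gamma$. Put $\lambda=\mathbb E[\chi\mid Y]$. We bound the right side conditionally on $Y$.

Suppose $\lambda\le1/2$. The two pieces other than the nearest contribute at most $\mathbb E[\chi|V|^2\mid Y]$. Since $\mathbb E[V\mid Y]=0$, the nearest piece contributes

$$\frac{|\mathbb E[\chi V\mid Y]|^2}{1-\lambda}\le\mathbb E[\chi|V|^2\mid Y].$$

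If instead $\lambda>1/2$, the total is at most $\mathbb E[|V|^2\mid Y]\le2\lambda\,\mathbb E[|Z|^2\mid Y]$. Combining the two cases with (15),

$$\mathcal L_0+\mathcal L_1\le C\,\mathbb E\big[\chi(1+|Z|^2)\big].$$

If $\chi=1$, then $X$ is within $2\sigma|Z|$ of another piece. For $|u|<h$ we apply (14), and for $|u|\ge h$ the distance to the other pieces is at least $|u|-h$. In both cases,

$$\big||u|-h\big|\le C\sigma^{1/\beta}(1+|Z|).$$

The set $\{||u|-h|\le r\}$ has $\bar\mu$-measure at most $C(h^{k-1}r+r^k)$. Since $\sigma^{1/\beta}\le h$,

$$\mathbb P(\chi=1\mid Z)\le Ch^{k-1}\sigma^{1/\beta}(1+|Z|)^k .$$

Hence $\mathcal L_0+\mathcal L_1\le Ch^{k-1}\sigma^{1/\beta}=C\Lambda(h,\sigma)$.

Finally, the two instances share $f$ and $s$, and their $N$ samples can be coupled to agree with probability at least $1-CNh^k$. The sets of successful outputs are disjoint, which gives the claim about algorithms. ∎

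## F Remaining proofs

**Proof of Proposition 2.** The union $A$ of the segments from $\mathcal M$ to $z$ is compact. It is a Lipschitz image of $\mathcal M\times[0,1]$, so it is Lebesgue null when $d\ge k+2$.

Let $\chi$ be a smooth cutoff equal to $1$ near $A$, and put $v=(1-\chi)\pi_\sigma+\chi z$. Since $\pi_\sigma$ is bounded, the loss tends to zero as the support of $\chi$ shrinks to $A$. On $A$ we have $v=z$ and $v'=0$. So DRGD reaches $z$ in one step and stays there, and DLF follows $\dot x=\lambda(z-x)$. ∎

**Proof of Corollary 5.**

(i) The number $h_*$ solves $\Lambda(h_*,\sigma)=\eta^2$. For $\lambda\ge1$ we have $\Lambda(\lambda h,\sigma)\ge\lambda^{k-1}\Lambda(h,\sigma)$. Apply Theorem 3 with $h=K_*^2\max\{h_*,\sigma\}$, and Theorem 4 with $h$ a small constant multiple of $h_*$.

(ii) Here $\eta=\sigma e(\sigma)$, so the condition reads $\eta^2=o(\sigma^{1/\beta})$. If it holds, then $h_*\to0$ and (i) applies. Otherwise $\eta^2\ge c'\sigma^{1/\beta}$ along a sequence. Apply Theorem 4 along that sequence, with a fixed small $h$ such that $Ch^{k-1}\le c'$.

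(iii) For the upper bound, draw $\sigma$ uniformly from $[h^\beta,2h^\beta]$. Then $\Lambda(h,\sigma)\ge h^k/4$ and $\mathbb E\mathcal L_\sigma\le4\Delta h^{-a\beta}$. By Markov's inequality, the hypothesis of Theorem 3 holds with probability at least $0.9$ when $h^{k+a\beta}=160K_*^k\Delta$. Since $h\sigma^{-1/\beta}\le1$, the evaluation count is $\tilde O(h^{-\beta})$.

For the lower bound, use Theorem 4 and

$$\int_0^\infty\Lambda(h,\sigma)\,\sigma^{a-1}d\sigma=h^{k+a\beta}\Big(\frac1{a+1/\beta}+\frac1{2-a}\Big).\qquad∎$$
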